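# Counting Transition Kernels: Tight Episode and Deployment Complexity between Stationary and Non-stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular episodic reinforcement learning (RL) with $S$ states, $A$ actions and total reward at most one, when the $H$ steps of an episode share $L$ unknown transition kernels on a known schedule. For $L=1$, the number of episodes needed does not depend on $H$. For $L=H$, it is linear in $H$. Yin and Wang (2021) suggested that the difficulty is in general proportional to the number of kernels. For $L\ge2$ and long horizons, we show that the minimax number of episodes needed to find an $\epsilon$-optimal policy is
$$\Theta\left(LS^2A\left(\frac1{\epsilon^2}+\frac{\log^*H}{\epsilon}\right)\right),\tag{1}$$
where $\log^*$ is the iterated logarithm. For $S\ge70$, $2\le A\le S$ and $L\le2^S$, our bounds match up to universal constants and an additive term $\mathrm{poly}(LSA)/\epsilon$ that is free of $H$.

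We also determine how many rounds of offline data collection are needed. With large batches of $B$ episodes, the answer is $\Theta(LS^2A(\log^*H-\log^*B))$. So the cost is linear in $L$, but the second kernel changes the problem: it adds a factor $S$, and it makes horizon-free learning impossible, both offline and online.

## 1 Introduction

The theory of episodic RL mostly works with two models. In a *stationary* Markov decision process (MDP), all steps use the same transition kernel. If the total reward is at most one, such an MDP can be learned from a number of episodes that is independent of the horizon (Li et al., 2021; Zhang et al., 2022). In a *non-stationary* MDP every step has its own kernel, and a factor $H$ is unavoidable (Domingues et al., 2021).

Many decision processes fit neither model well. A treatment protocol alternates between a few phases, and a service system distinguishes working days from holidays. The calendar is known, while the dynamics of each phase are not.

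Yin and Wang (2021) asked which decision processes and which behavior policies make RL easy or hard. Under bounded total reward, their intrinsic bound is larger than the stationary rate of Ren et al. (2021) by a factor $H$ in sample complexity. In their Section 4.2 they attribute this factor to the $H$ kernels that must be learned, and propose the number of distinct kernels as a measure of hardness. Is a problem with two kernels only twice as hard as a problem with one? Is there a behavior policy whose data suffice at every horizon? If not, how often must new data be collected?

### 1.1 Our contribution

We answer these questions for an arbitrary known schedule.

- **Given coverage, the horizon disappears** (Section 3). Under uniform coverage, the offline sample complexity is at most linear in $L$ and independent of $H$.
- **Obtaining coverage has a cost, which we determine** (Theorems 4.1 and 4.2). A polynomial-time algorithm attains (1), up to the additive term. Both terms of (1) are necessary, with the stated dependence on all five parameters.
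- **There is a tight trade-off between batch size and adaptivity** (Theorem 5.1). Each further logarithm taken of the batch size costs $\Theta(LS^2A)$ rounds of data collection, on average.

The upper bounds rest on an inequality for martingales of Markov chains with few states (Theorem 6.1). It implies that $k$ observations of a transition suffice to predict trajectories that use it $\exp(k^{1/(8S)})$ times, once $k$ is large.

### 1.2 Related work

**Horizon dependence.** Jiang and Agarwal (2018) asked whether long horizons make RL harder. For stationary MDPs, Wang et al. (2020) and Zhang et al. (2021) reduced the dependence on $H$ to polylogarithmic. Li et al. (2021) removed it, using non-adaptive data collection, and Zhang et al. (2022) did so with polynomial dependence on $S$. Zhou et al. (2026) obtained a horizon-free regret whose leading term corresponds to $\widetilde O(SA/\epsilon^2)$ episodes. See also arXiv:2612.21737 for the comparison with contextual bandits. These results concern one kernel. Analyses of more general parameter sharing, such as Zhou and Gu (2022), retain $\mathrm{polylog}(H)$ factors.

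**Limited adaptivity.** Huang et al. (2022) and Qiao et al. (2022) study deployment and switching costs in non-stationary MDPs, where these costs are polynomial in $H$.

**Techniques.** We borrow several ideas.

- Discarding rarely observed transitions, and comparing models multiplicatively, follow Zhang et al. (2022). Their comparison applies to stationary policies under one kernel.
- Targeting quantiles of visit counts follows Li et al. (2021).
- Our last behavior policy is a Kiefer–Wolfowitz design, as in Li et al. (2024).
- Theorem 6.1 is motivated by the *coin problem*: a bounded-width branching program of length $T$ can only detect a bias of order $1/\mathrm{polylog}(T)$ or larger (Brody and Verbin, 2010; Steinberger, 2013). We need a version with relative error, rare transitions and expected visit counts in place of $T$.
- Our lower bounds use the tribes test from that literature and the waiting state of Domingues et al. (2021). The factor $S^2$ arises as in reward-free RL (Jin et al., 2020), although our reward is fixed and known.

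## 2 Preliminaries

**Episodic MDPs.** An MDP has $S$ states, $A$ actions, horizon $H$ and transition kernels $P_1,\dots,P_H$. The initial distribution and the rewards $r_h(s,a)\ge0$ are known. We write $v^\pi$ for the expected total reward of $\pi$, and $v^\star=\max_\pi v^\pi$. In upper bounds, a policy is a deterministic Markov policy or a mixture of such policies. Lower bounds allow arbitrary history-dependent policies.

**The goal.** An algorithm *succeeds* if its output satisfies $v^\star-v^{\widehat\pi}\le\epsilon$ with probability at least $0.9$, on every MDP satisfying the assumptions below. A *deployment* is a batch of episodes whose policies are all fixed before the batch starts. Offline RL is the case of one deployment.

Let $n^\star$ be the smallest episode budget of a successful algorithm. Let $r^\star(B)$ be the smallest deployment budget when each deployment has at most $B$ episodes. We write $\log^*y$ for the number of applications of $\log_2$ that bring $y$ to at most $1$. The letters $c,C,C_0,C_*$ denote universal constants.

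**Rows and edges.** A *row* is a triple $x=(l,s,a)$, where $l$ is a kernel index. There are $D=LSA$ rows. An *edge* is a pair $e=(x,s')$, and $P(e)=P^l(s'\mid s,a)$. There are $SD$ edges. We write $n_x,n_e$ for counts in a dataset, and $N_x$ for the number of uses of $x$ in one episode.

**Alarms.** Fix *hazards* $\gamma_x,\beta_e\in[0,1]$. When a trajectory is about to use row $x$, a *row alarm* rings with probability $\gamma_x$. If it does not, the trajectory traverses an edge $e$, and an *edge alarm* rings with probability $\beta_e$. The process stops at the first alarm. For a family of kernels $G$, let
$$f_x(G,\pi)=\mathbb P(\text{stopped by the alarm of row }x),\qquad w(G,\pi)=\mathbb P(\text{stopped by an edge alarm}).$$
Either can be maximized over $\pi$ by dynamic programming. Alarms are a randomized form of the absorbing state in Yin and Wang (2021, Section 5). They are used only in planning and analysis, and real episodes are never stopped.

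### 2.1 Assumptions

**Assumption 2.1 ($L$ kernels).** There are unknown kernels $P^1,\dots,P^L$ and a known schedule $\kappa:[H]\to[L]$ with $P_h=P^{\kappa(h)}$.

**Assumption 2.2 (Bounded total reward).** Every trajectory that has positive probability under some policy has total reward at most $1$.

## 3 A warm-up: offline RL when coverage is given

Suppose we have $n$ episodes from a behavior policy $\mu$. The plug-in model is $\widehat P(e)=n_e/n_x$, with unvisited rows ending the episode. Write $\widehat v^\pi$ for values in this model. We measure the coverage of a row by
$$c_x(\mu)=\mathbb E^\mu\min\{1,\gamma_xN_x\}.$$
Note that $c_x(\mu)\ge f_x(P,\mu)$.

**Theorem 3.1.** *Fix hazards with all $\gamma_x>0$, and let $\iota=S+\ln(2D/\delta)$. Suppose $nc_x(\mu)\ge8\iota$ whenever $\gamma_x<1$. With probability at least $1-\delta$, every $\pi$ satisfies*
$$|\widehat v^\pi-v^\pi|\le w(P,\pi)+\sum_xf_x(P,\pi)+14\sqrt{\frac\iota n\sum_{x:\gamma_x<1}\frac{f_x(P,\pi)}{c_x(\mu)}}.$$

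The proof is in Appendix A.

**Corollary 3.2.** *If $\mu$ visits every $(h,s,a)$ with probability at least $d_m$, then $O(L\iota/(d_m\epsilon^2))$ episodes make the plug-in policy $\epsilon$-optimal with probability at least $1-\delta$.*

Indeed, suppose kernel $l$ is used at $H_l\ge1$ steps. Take $\beta=0$ and $\gamma_{(l,s,a)}=\epsilon/(4LH_l)$. Then $\sum_xf_x\le\epsilon/4$ and $c_x(\mu)\ge\epsilon d_m/(4L)$, so the last sum in Theorem 3.1 is at most $L/d_m$.

This supports the proposal of Yin and Wang. However, $1/d_m$ may itself grow with $H$. The remaining question is what it costs to find a good $\mu$.

## 4 The episode complexity of learning $L$ kernels

**Theorem 4.1 (Upper bound).** *Let $\epsilon\in(0,1)$. Algorithm 1 with $B=\lceil24/\epsilon\rceil$ succeeds, uses $\mathrm{poly}(L,S,A,H,1/\epsilon)$ arithmetic operations, and shows that*
$$n^\star\le C\left(\frac{LSA\,(S+\ln(LSA))}{\epsilon^2}+\frac{LS^2A\log^*H}{\epsilon}+\frac{(LS^2A)^{16}}{\epsilon}\right).$$

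**Theorem 4.2 (Lower bound).** *Let $L\ge2$, $S\ge70$, $2\le A\le S$ and $\epsilon\le1/100$. If $\log^*H\ge2\log^*(LSA)+C_0$, then*
$$n^\star\ge c\,LS^2A\left(\frac1{\epsilon^2}+\frac{\log^*H}{\epsilon}\right).$$
*This holds even when the reward does not depend on $h$.*

The proofs are in Appendices C and D. When $L\le2^S$, the two theorems give (1). The additive term is dominated as soon as either $1/\epsilon$ or $\log^*H$ is large.

### 4.1 The algorithm

Let $W=LS^2A+C_*$ for a large integer $C_*$, and set
$$b=W^{10},\qquad k_*=W^{40S},\qquad\epsilon_0=\epsilon/24,\qquad\alpha=\epsilon_0/D,\qquad\zeta=\alpha/D.$$
Given the current data, edge $e$ has hazard $\beta_e=\beta(n_e)$, where
$$\beta(k)=\begin{cases}1,&k<b,\\ b/k,&b\le k<k_*,\\ \exp(-k^{1/(8S)}),&k\ge k_*.\end{cases}$$
An edge is *known* if $n_e\ge b$. In each row, the model $\widehat Q$ gives the known edges probabilities proportional to $n_e$, and the other edges probability zero. A row with no known edge puts all its mass on one fixed edge. Both $\beta$ and $\widehat Q$ are recomputed after every deployment in step 2.

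> **Algorithm 1** (batch size $B\ge1/\epsilon_0$)
>
> 1. Draw $R$ uniformly from $\{1,\dots,200W\}$.
> 2. For rounds $t=1,\dots,R$:
>    - **Climb.** Set all row hazards to zero. While $\max_\pi w(\widehat Q,\pi)>\epsilon_0$, deploy a maximizer for $B$ episodes.
>    - **Calibrate.** For each row $x$, let $\phi_x(\gamma)=\max_\pi f_x(\widehat Q,\pi)$ when $x$ has hazard $\gamma$ and the other rows have hazard zero. Let $\gamma_x$ be the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\phi_x(\gamma)\le\alpha$. Let $\pi_x$ attain $\phi_x(\gamma_x)$.
>    - **Probe.** If $t<R$, make one deployment that runs each $\pi_x$ for $\lceil W^{14}/\epsilon_0\rceil$ episodes.
> 3. With all the hazards $\gamma_x$ in force, find a mixture $\mu_0$ such that
> $$\max_\pi\sum_x\frac{f_x(\widehat Q,\pi)+\zeta}{f_x(\widehat Q,\mu_0)+\zeta}\le2D.\tag{2}$$
> 4. Deploy $\mu=\frac12\mu_0+\frac1{2D}\sum_x\pi_x$ for $\lceil C\iota(D/\epsilon^2+D^2/\epsilon)\rceil$ episodes, where $\iota=S+\ln(200D)$. Return the optimal policy of the plug-in model built from this batch alone.

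The algorithm aborts if the number of climbing deployments exceeds $100$ times the bound in Lemma C.2.

The maximizer of the concave function $\mu\mapsto\sum_x\ln(f_x(\widehat Q,\mu)+\zeta)$ satisfies (2) with $D$ in place of $2D$, by first-order optimality. Condition (2) asks for a Frank–Wolfe gap of at most $D$. This is reached after $\mathrm{poly}(D/\epsilon)$ calls to dynamic programming (Jaggi, 2013).

### 4.2 What changes at the second kernel

The statistical term is $\widetilde O(SA/\epsilon^2)$ in a stationary MDP and $\Omega(S^2A/\epsilon^2)$ with two kernels. The reason is that a word in two letters can encode any subset of the states, so the schedule can force the learner to estimate whole next-state distributions.

Complete independence of the horizon is also lost. With $70$ states, two actions and two kernels, no fixed number of episodes suffices for all $H$.

## 5 From offline to online: the number of deployments

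**Theorem 5.1.** *Let $L\ge2$, $S\ge70$, $2\le A\le S$ and $\epsilon\le1/100$. Let $B\ge B_0:=(W^{40S}/\epsilon_0)^2$, a threshold that does not depend on $H$. If $\log^*H-\log^*B\ge C_0$, then*
$$c\,LS^2A\,(\log^*H-\log^*B)\le r^\star(B)\le C\,LS^2A\,(\log^*H-\log^*B).$$

The two bounds are proved in Appendices C and D.

In this range, $r$ deployments allow a batch size equal to the $\Theta(r/(LS^2A))$-fold iterated logarithm of $H$, and no smaller. In particular, no behavior policy chosen in advance makes offline RL horizon-free, in contrast to the case of one kernel. No fixed batch size, however large, reduces the order of the number of deployments as $H\to\infty$.

## 6 Sketch of the Analysis

The sensitivity of a value to one transition probability is controlled by absolute martingale increments, summed over the uses of that transition. For $T$ uses, Cauchy–Schwarz gives $\sqrt T$. This lets exploration multiply counts by a constant factor at a time, which leads to $\log H$. A chain with few states satisfies a much stronger bound.

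**Theorem 6.1.** *Let $(X_h)_{t\le h\le T}$ be a finite time-inhomogeneous Markov chain with a fixed initial state. Let $M_h=V_h(X_h)$, where $V_h(x)=\mathbb E[V_{h+1}(X_{h+1})\mid X_h=x]$. Let $\mathcal A_h$ be sets of at most $k$ states with $\mathcal A_T=\emptyset$, and let $\tau=\min\{h>t:X_h\notin\mathcal A_h\}$. For $1<p\le2$ and $q=p/(p-1)$,*
$$\mathbb E\sum_{h=t}^{\tau-1}|M_{h+1}-M_h|^p\le(4q)^{2pk}\,\mathbb E|M_\tau-M_t|^p.$$

The proof, in Appendix B, runs an independent copy of the chain. Between meetings with the copy, the chain has one state fewer available.

Taking $q$ logarithmic in the number of uses replaces the square root by a polylogarithm. Climbing therefore exponentiates the count of some edge every $O(1)$ deployments, apart from an initial phase. This can happen $O(\log^*H)$ times per edge. Probing either discovers a new edge or shows that the undiscovered edges are negligible. Theorem 3.1 then applies.

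For the lower bound, each edge hides about $\log^*H$ digits in its probability. The learner must name one digit before it can collect enough samples to read the next. Edges in the same row are placed at very different probability scales, so that learning one says almost nothing about the next. These scales multiply, which barely changes $\log^*H$. Hence all $\Omega(LS^2A)$ edges contribute separately.

## 7 Discussion and Conclusion

For long horizons and $L\ge2$, the cost of RL is linear in the number of kernels, as Yin and Wang proposed. The stationary case is exceptional in both its dependence on $S$ and its independence of $H$.

Our additive term is not optimized, and our lower bounds assume $A\le S$. The bounds concern the quality of the final policy and do not determine the minimax regret.

# Appendix

We realize the data by giving each row an i.i.d. *tape* of next states. The $i$-th use of a row reads the $i$-th entry of its tape. Standard results are stated in Appendix E.

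## A Proof of Theorem 3.1

**Step 1: estimation.** Fix $x$ with $\gamma_x<1$. The quantity $\gamma_xn_x$ dominates a sum of $n$ independent copies of $\min\{1,\gamma_xN_x\}$. By Lemma E.1,
$$n_x\ge\underline n:=\lceil nc_x(\mu)/(2\gamma_x)\rceil$$
except with probability $\delta/(2D)$.

Let $\widehat P_N$ be the empirical law of the first $N$ entries of the tape. These laws form a reverse martingale, and $\exp(\underline n\,\mathrm{KL}(\cdot\Vert P)/2)$ is convex. Doob's maximal inequality and Lemma E.2 give $\sup_{N\ge\underline n}\mathrm{KL}(\widehat P_N\Vert P)\le2\iota/\underline n$, except with probability $\delta/(2D)$. Squared Hellinger distance is at most KL divergence. So with probability at least $1-\delta$, all such rows satisfy
$$g_x^2:=\sum_{s'}\Big(\sqrt{P(x,s')}-\sqrt{\widehat P(x,s')}\Big)^2\le\frac{4\iota\gamma_x}{nc_x(\mu)}.$$

The stopped process makes $f_x(1-\gamma_x)/\gamma_x$ transitions from $x$ in expectation. Let $\Gamma$ be the expected sum of $g_x^2$ over all its transitions. Then
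$$\Gamma\le\frac{4\iota}n\sum_{x:\gamma_x<1}\frac{f_x(P,\pi)}{c_x(\mu)}.$$

**Step 2: change of model.** By concavity it suffices to treat deterministic $\pi$. Along a true trajectory, let $M_h=\sum_{t<h}r_t+\widehat V_h^\pi(s_h)$, where $\widehat V$ is the plug-in value function. Every edge in the support of $\widehat P$ is possible under $P$. Hence Assumption 2.2 gives $M_h\in[0,1]$.

Consider a transition from $x$, and view $\Delta=M_{h+1}-M_h$ as a function of the next state. Then $\widehat P\Delta=0$, and $|\Delta|\le1$ on the support of $P$. Use $|y-z|\le|\sqrt y-\sqrt z|(2\sqrt y+|\sqrt y-\sqrt z|)$ and Cauchy–Schwarz to get
$$|P\Delta|\le2g_x\sqrt{P\Delta^2}+g_x^2.$$
For $\lambda\in(0,1]$, the conditional drift of $M_h+\lambda M_h^2$ is therefore
$$(1+2\lambda M_h)P\Delta+\lambda P\Delta^2\ge-6g_x\sqrt{P\Delta^2}-3g_x^2+\lambda P\Delta^2\ge-12g_x^2/\lambda.$$

Sum this over the stopped process, and repeat the argument for $1-M_h$. The final value $M_{\rm end}$ satisfies $|\mathbb EM_{\rm end}-\widehat v^\pi|\le\lambda+12\Gamma/\lambda$. Optimizing gives the bound $2\sqrt{12\Gamma}$, which also holds trivially if $12\Gamma>1$. Finally, $M_{\rm end}$ equals the total reward unless an alarm rings, so $|\mathbb EM_{\rm end}-v^\pi|\le w+\sum_xf_x$. ∎

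## B Sensitivity of Markov chains with few states

### B.1 Proof of Theorem 6.1

We use induction on $k$, for all starting times, starting states and sets at once. If $k=0$, then $\tau=t+1$ and equality holds. Let $k\ge1$, let $K=(4q)^{2p}$, and write $\Delta M_h=M_{h+1}-M_h$.

**Step 1: one independent copy.** Start an independent copy $X'$ from the same state, with martingale $M'$ and exit time $\tau'$. Let $\rho=\min\{\tau,\tau'\}$. Put $t_0=t$. If $t_i<\rho$, let $t_{i+1}$ be the first $h>t_i$ with $X_h=X'_h$ or $h=\rho$.

Condition on all of $X'$, and on $X$ up to a time $t_i<\rho$. Then $t_{i+1}$ is the exit time of $X$ from the sets that equal $\mathcal A_h\setminus\{X'_h\}$ for $h<\tau'$ and are empty afterwards. These sets have at most $k-1$ elements. By induction, with all expectations restricted to $\{t_i<\rho\}$,
$$\mathbb E\sum_{h=t_i}^{t_{i+1}-1}|\Delta M_h|^p\le K^{k-1}\,\mathbb E|M_{t_{i+1}}-M_{t_i}|^p.$$

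Now condition instead on both chains up to $t_i$, where $M_{t_i}=M'_{t_i}$. At each later step, reveal the move of $X$ and then that of $X'$. The interleaved increments $\Delta M_h,-\Delta M'_h$, for $t_i\le h<t_{i+1}$, are martingale differences. Their sum is $M_{t_{i+1}}-M'_{t_{i+1}}$. Keeping every other increment is a martingale transform, so Lemma E.3 gives
$$\mathbb E|M_{t_{i+1}}-M_{t_i}|^p\le q^p\,\mathbb E|M_{t_{i+1}}-M'_{t_{i+1}}|^p.$$
The difference on the right vanishes unless $t_{i+1}=\rho$. By symmetry, $\|M_\rho-M'_\rho\|_p\le2\|M_\rho-M_t\|_p$. Summing over $i$ gives
$$\mathbb E\sum_{h=t}^{\rho-1}|\Delta M_h|^p\le K^{k-1}(2q)^p\,\mathbb E|M_\rho-M_t|^p.\tag{3}$$
Symmetry also gives $\mathbb P(\rho=\tau)\ge1/2$.

**Step 2: restarting the copy.** If $\rho<\tau$, start a new copy from $X_\rho$ and repeat. This produces times $t=\rho_0<\dots<\rho_J=\tau$. Let $\mathcal G_j$ be the history up to $\rho_j$. Put
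$$Y_j=|M_{\rho_j}-M_{\rho_{j-1}}|^p\,\mathbf 1\{j\le J\},\qquad y_j=\mathbb E[Y_j\mid\mathcal G_{j-1}].$$
On $\{J\ge j\}$ we have $\mathbb P(J=j\mid\mathcal G_{j-1})\ge1/2$. Hence
$$\sum_j\mathbb EY_j=\sum_j\mathbb Ey_j\le2\,\mathbb Ey_J\le2\,\mathbb E\max_jy_j.$$
Let $Y_j^*=\max_{i\le j}Y_i$, with $Y_0^*=0$. Then $y_j\le Y^*_{j-1}+\mathbb E[Y^*_j-Y^*_{j-1}\mid\mathcal G_{j-1}]$. Bounding the maximum of the last terms by their sum gives $\mathbb E\max_jy_j\le2\,\mathbb E\max_jY_j$. By Doob's $L^p$ inequality,
$$\sum_j\mathbb EY_j\le4\cdot2^p\,\mathbb E\max_{h\le\tau}|M_h-M_t|^p\le4(2q)^p\,\mathbb E|M_\tau-M_t|^p.$$
Apply (3) on each interval $[\rho_{j-1},\rho_j]$ and sum. Since $4(2q)^{2p}\le K$, the induction is complete. ∎

### B.2 A comparison lemma

Define $\Lambda(\beta)=\min\{\beta^{-1/2},\,6(8+4\ln(1/\beta))^{2S}\}$.

**Lemma B.1.** *Suppose $|Q'(e)-Q(e)|\le\eta_e\min\{Q(e),Q'(e)\}$ and $\beta_e>0$ for all $e$. Let $\lambda=\sum_e\eta_e\Lambda(\beta_e)$, and let $u$ be either $w$ or $w+f_x$. For all row hazards and all $\pi$,*
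$$e^{-\lambda}u(Q,\pi)\le u(Q',\pi)\le e^\lambda u(Q,\pi).$$

*Proof.* By linearity, assume that $\pi$ is deterministic and the initial state is fixed. Work under $Q_\theta=(1-\theta)Q+\theta Q'$. Send the alarms counted by $u$ to an absorbing state of value $1$, and the other alarms to an absorbing state of value $0$. Give value $0$ to finishing without an alarm.

Let $V_h$ be the resulting value function and $M_h$ its martingale. It starts at $u$ and ends in $\{0,1\}$. Thus $\mathbb E|M_\tau-u|^p\le2u$ and $\mathbb E|M_\tau-u|^2\le u$.

Let $d_h(s)$ be the probability that the stopped process makes a transition from $s$ at step $h$. Write $e$ for the edge that $\pi$ then uses to reach $s'$. Differentiation gives
$$\frac{du}{d\theta}=\sum_{h,s,s'}d_h(s)\,(Q'-Q)(e)\,\big[\beta_e+(1-\beta_e)V_{h+1}(s')-V_h(s)\big].$$
We may subtract $V_h(s)$ because each row of $Q'-Q$ sums to zero. The bracket is the conditional mean of $\Delta M_h$ given that $e$ is traversed at step $h$. Since $|Q'-Q|(e)\le\eta_eQ_\theta(e)$,
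$$\Big|\frac{du}{d\theta}\Big|\le\sum_e\eta_eI_e,\qquad I_e=\mathbb E\sum_h\mathbf 1\{e\text{ is traversed at step }h\}\,|\Delta M_h|.$$

The expected number of traversals of $e$ is at most $w/\beta_e\le u/\beta_e$. Cauchy–Schwarz and orthogonality of the increments give $I_e\le u\beta_e^{-1/2}$. Hölder's inequality and Theorem 6.1 with $k=S$ give
$$I_e\le(u/\beta_e)^{1/q}(4q)^{2S}(2u)^{1/p}.$$
Taking $q=2+\ln(1/\beta_e)$ shows that $I_e\le u\Lambda(\beta_e)$. Hence $|du/d\theta|\le\lambda u$, and Grönwall's inequality finishes the proof. ∎

## C Proof of the upper bounds

All inequalities in this appendix hold once $C_*$ is large enough. We use $S^2\le W$ and $SD<W$.

### C.1 Accurate data

Call the data *accurate* if every edge $e=(x,s')$ satisfies
$$|n_xP(e)-n_e|\le C\sqrt{n_e\ln n_e}\ \text{ if }n_e\ge b,\qquad n_xP(e)<2b\ \text{ if }n_e<b.\tag{4}$$
Define $Q$ like $\widehat Q$, but with probabilities proportional to $P(e)$ on the known edges.

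**Lemma C.1.** *With probability at least $0.99$, the data are accurate at all times. When they are accurate, Lemma B.1 applies to $Q$ and $\widehat Q$ with $\lambda\le W^{-3}$.*

*Proof.* Edges with $P(e)=0$ satisfy (4). For another edge, let $T_k$ be the position of its $k$-th occurrence on the tape. Then $P(e)T_k$ is a sum of $k$ independent nonnegative variables with mean $1$ and tails at most $e^{1-t}$. Bernstein's inequality gives $|P(e)T_k-k|\le C\sqrt{k\ln k}$, except with probability $2k^{-3}$. Take a union bound over all edges and all $k\ge b$. Since $T_{n_e}\le n_x<T_{n_e+1}$, we obtain (4), after adjusting $C$.

For a known edge $e$ in row $x$, let $n'$ and $P'$ be the total count and total probability of the known edges of $x$. By (4) and Cauchy–Schwarz, $|n_xP'-n'|\le C\sqrt{Sn'\ln n'}$. Also $n'\ge n_e$, and
$$\frac{Q(e)}{\widehat Q(e)}=\frac{n_xP(e)}{n_e}\cdot\frac{n'}{n_xP'}.$$
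So we may take $\eta_e=C\sqrt{S\ln k/k}$, where $k=n_e$. The two models agree on all other edges.

If $b\le k<k_*$, then
$$\eta_e\Lambda(\beta_e)\le C\sqrt{S\ln k_*/b}\le W^{-4}.$$
If $k\ge k_*$, then $\Lambda(\beta_e)\le6\cdot25^Sk^{1/4}$ and $\eta_e\le C\sqrt S\,k^{-2/5}$, so
$$\eta_e\Lambda(\beta_e)\le W^{2S}k^{-3/20}\le W^{-4}.$$
Sum over the edges. ∎

Let $\nu_x$ be the true probability of the unknown edges of $x$. Unknown edges have hazard $1$. So the stopped process under $P$ is the stopped process under $Q$, with an additional edge alarm of probability $\nu_x$ at each transition from $x$. Let $w_0(\pi)$ be the probability that this additional alarm stops the process. Coupling the two processes gives
$$0\le f_x(Q,\pi)-f_x(P,\pi)\le w_0(\pi),\qquad0\le w(P,\pi)-w(Q,\pi)\le w_0(\pi).\tag{5}$$

### C.2 The cost of climbing

**Lemma C.2.** *The expected number of climbing deployments that start before the data first become inaccurate is $O(W^{12}+W\log^*(H/\epsilon))$. Under the conditions of Theorem 5.1, it is $O(W(\log^*H-\log^*B))$.*

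*Proof.* In such a deployment, Lemma C.1 and (5) give $w(P,\pi)>\epsilon_0/2$. Call an edge *active* if $\beta_e>\epsilon_0/(4H)$. The inactive edges ring with total probability at most $\epsilon_0/4$. So in each episode, an active edge rings with probability at least $\epsilon_0/4$.

Let $\Delta n_e$ be the number of traversals of $e$ in the batch, and put
$$\Phi=\sum_{e\text{ active}}\min\{1,\beta(n_e)\Delta n_e\}.$$
Given the trajectories, $\Phi$ bounds the probability that an active edge rings in some episode. Hence the conditional mean of $\Phi$ is at least $1-e^{-1/4}>1/5$.

We now bound the sum of $\Phi$ over all deployments, deterministically. Fix an edge, and consider the deployments that start with $n_e\in[k,k')$. All but the last also end in that interval. Since $\beta$ is nonincreasing, together they contribute at most $\beta(k)(k'-k)+1$.

- Cover $[0,k_*)$ by $[0,b)$ and the intervals $[2^ib,2^{i+1}b)$. There are at most $W$ intervals, and each contributes at most $b+1$.
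- Above $k_*$, use the endpoints $k_0=k_*$ and $k_{j+1}=\exp(k_j^{1/(8S)})$. Each interval contributes at most $2$. It contains active counts only if $k_{j+1}<4H/\epsilon_0$.

For $y=k_j^{1/(8S)}\ge W^5$, we have $\ln k_{j+2}=e^{y/(8S)}\ge y^{8S}=k_j$. Thus $k_{j+2}\ge2^{k_j}$, and only $O(\log^*(H/\epsilon))$ intervals of the second kind contribute. Summing over edges proves the first claim.

For the second claim, call an edge *small* if $n_e<\sqrt B$. Suppose the deployed policy traverses a small edge with probability at least $\epsilon_0/8$. By Lemma E.1, with probability at least $1/2$ the batch contains at least $B\epsilon_0/16\ge SD\sqrt B$ such traversals. Then some edge stops being small. So there are at most $2SD$ deployments of this kind in expectation.

In any other deployment, an active edge that is not small rings with probability at least $\epsilon_0/8$ per episode. Repeat the argument with $\Phi$ restricted to these edges, starting from $k_0=\sqrt B\ge k_*$. Since $4H/\epsilon_0\le H^2$, only $O(\log^*H-\log^*B)$ intervals contribute. ∎

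### C.3 Most rounds are good

Suppose climbing has ended and the data are accurate. Row alarms can only decrease $w$. So $w(\widehat Q,\pi)\le\epsilon_0$ and $w(Q,\pi)\le2\epsilon_0$, for all $\pi$ and all row hazards. Apply Lemma B.1 to $w+f_x$ and to $w$, and subtract. Since $(e^\lambda-e^{-\lambda})2\epsilon_0\le\zeta/10$,
$$f_x(Q,\pi)\le2f_x(\widehat Q,\pi)+\zeta/10,\qquad f_x(\widehat Q,\pi)\le2f_x(Q,\pi)+\zeta/10.\tag{6}$$

Call a round *good* if, after calibration, every $x$ with $\gamma_x<1$ satisfies
$$c_x(\pi_x)\ge\alpha/10\qquad\text{and}\qquad\nu_x\le\gamma_x/(30D^2).\tag{7}$$

**Lemma C.3.** *Suppose the data are accurate at calibration and the round is not good. With conditional probability at least $1/2$, probing makes an unknown edge known or makes the data inaccurate.*

*Proof.* Let $x$ violate (7), and let $n_0=\lceil W^{14}/\epsilon_0\rceil$, so that $n_0\alpha\ge W^{13}$. Give the other rows hazard zero. For a fixed policy, $f_x=\mathbb E[1-(1-\gamma)^N]$, where $N$ counts the uses of $x$ up to the first edge alarm. This is concave in $\gamma$ and vanishes at zero. Therefore
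$$f_x(\widehat Q,\pi_x)=\phi_x(\gamma_x)\ge\phi_x(2\gamma_x)/2>\alpha/2.$$
By (6), $f_x(Q,\pi_x)\ge\alpha/5$.

Suppose $c_x(\pi_x)<\alpha/10$. Then (5) gives $w_0(\pi_x)>\alpha/10$. By Lemma E.1, with probability at least $1/2$ the probe traverses unknown edges at least $n_0\alpha/20\ge SDb$ times. One of them becomes known.

Otherwise the second condition in (7) fails, and some unknown edge $e$ of $x$ has $P(e)>\gamma_x/(30SD^2)$. By Lemma E.1, with probability at least $1/2$ the probe gives $\gamma_xn_x\ge n_0\alpha/20$. Then $n_xP(e)>n_0\alpha/(600SD^2)\ge2b$. By (4), either $e$ is now known or the data are inaccurate. ∎

Imagine running all $200W$ rounds with their probes. Up to the first inaccuracy, the outcome in Lemma C.3 occurs at most $SD+1\le W$ times. So in expectation at most $2W$ rounds calibrated before the first inaccuracy are not good. Round $R$ is such a round with probability at most $0.01$.

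### C.4 Proof of Theorem 4.1 and of the upper bound in Theorem 5.1

By Lemma C.1, Lemma C.2 with Markov's inequality, and the last paragraph, the following holds with probability at least $0.97$: the data stay accurate, the algorithm does not abort, and round $R$ is good. Work on this event, with all row hazards in force.

Calibration gives $f_x(\widehat Q,\pi)\le\alpha$ for every $\pi$. By (5) and (6), $\sum_xf_x(P,\pi)\le3\epsilon_0$. By (7),
$$w_0(\pi)\le\sum_{x:\gamma_x<1}\frac{\nu_x}{\gamma_x}f_x(P,\pi)\le\frac{3\epsilon_0}{30D^2}=\frac\zeta{10}.$$
Hence $w(P,\pi)+\sum_xf_x(P,\pi)\le6\epsilon_0=\epsilon/4$. Using (5) and (6) again,
$$f_x(P,\pi)\le2\big(f_x(\widehat Q,\pi)+\zeta\big),\qquad f_x(\widehat Q,\mu_0)+\zeta\le2\big(f_x(P,\mu_0)+\zeta\big).$$
For $\gamma_x<1$, the definition of $\mu$ and (7) now give
$$c_x(\mu)\ge\frac{f_x(P,\mu_0)}2+\frac\zeta{20}\ge\frac{f_x(\widehat Q,\mu_0)+\zeta}{40}.$$
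By (2), $\sum_{x:\gamma_x<1}f_x(P,\pi)/c_x(\mu)\le160D$ for every $\pi$.

The hazards and $\mu$ are fixed before the last batch, so we may apply Theorem 3.1 to it with $\delta=0.01$. Its size $n$ satisfies $nc_x(\mu)\ge n\zeta/20\ge8\iota$ whenever $\gamma_x<1$. We obtain
$$\sup_\pi|\widehat v^\pi-v^\pi|\le\epsilon/4+14\sqrt{160D\iota/n}\le\epsilon/2.$$
So the output is $\epsilon$-optimal with probability at least $0.96$.

For Theorem 4.1, climbing uses $O((W^{12}+W\log^*(H/\epsilon))/\epsilon)$ episodes and probing uses $O(W^{16}/\epsilon)$. Add the last batch, and use $\log^*(H/\epsilon)\le\log^*H+O(1/\epsilon)$.

For Theorem 5.1, each probe and the last batch have at most $B_0$ episodes. Together they are at most $200W$ deployments. Lemma C.2 bounds the rest. ∎

## D Proof of the lower bounds

### D.1 Schedules as programs

Let $m=\lfloor(S-49)/21\rfloor\ge1$ and $A'=\min\{A,m\}$. We use a base set $U$ of $3m+7$ states. It consists of *ports* $1,\dots,m$, *outcomes* $(i,\pm)$ for $i\le m$, and the states idle, wait, run, broken, found, pass and dead. Episodes start in idle.

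A *program* is a sequence of the following instructions. States that an instruction does not mention stay fixed.

- Any deterministic map $U\to U$.
- CHOOSE: in wait, action $1$ moves to run.
- LOTTERY: idle moves to wait with a fixed probability $\rho$.
- SAMPLE$_l$, for $2\le l\le L$: at port $s$, action $a\le A'$ draws the next state from an unknown row $(l,s,a)$. Other actions lead to dead.
- PAY, used once at the end: the state wait earns reward $1$.

Every program can be realized in our model. By Lemma E.4, the deterministic maps reduce to three fixed ones. This leaves seven types of instruction, and we number PAY last. Add to the state a counter in $\{1,\dots,7\}$, which starts at $1$. Kernel $1$ increments the counter cyclically. Kernel $l\ge2$ executes the instruction shown by the counter, using version $l$ of SAMPLE, and resets the counter to $1$.

The reward is $1$ at $(\text{wait},7)$ and $0$ elsewhere. The counter shows $7$ only once, so Assumption 2.2 holds. We use $7|U|\le S$ states, and each instruction takes at most $7|U|^{|U|}$ steps. A schedule can be padded with kernel $2$.

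There are $D'=(L-1)mA'$ unknown rows. Put $K=mD'$, so that $K\ge cLS^2A$.

### D.2 The term $LS^2A/\epsilon^2$

Let $\Delta=48\epsilon$ and $\rho=1/D'$. Draw independent uniform signs $\sigma_{x,i}$. Row $x=(l,s,a)$ leads to port $a$ with probability $1/2$, and to outcome $(i,\pm)$ with probability $(1\pm\Delta\sigma_{x,i})/(4m)$.

For each row $x=(l,s,a)$ in turn, the program does the following.

1. Execute LOTTERY.
2. For each $z\in\{\pm\}^m$: execute CHOOSE, send run to port $s$, and execute SAMPLE$_l$. Then send port $a$ and the outcomes $(i,z_i)$ to pass, and all other ports and outcomes to dead.
3. Send wait to dead.

At the end, send pass to wait and execute PAY. The program fits within the horizon allowed in Theorem 4.2.

Each row is selected by the lottery with probability at least $1/(3D')$. Given that $x$ is selected, choosing $z$ and action $a$ has expected reward
$$\frac34+\frac\Delta4-\frac\Delta2\cdot\frac{|\{i:z_i\ne\sigma_{x,i}\}|}m.$$
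Using another action, or choosing no $z$, earns at most $1/2$. This loses at least $\Delta/2$. So $\widehat\pi$ defines a randomized estimate of $\sigma$, whose average error rate $\mathrm{err}\in[0,1]$ satisfies $v^\star-v^{\widehat\pi}\ge\Delta\,\mathrm{err}/6$.

Each episode samples at most one unknown row. Flipping $\sigma_{x,i}$ changes the law of the data by KL divergence at most $3\Delta^2\mathbb E[n_x]/(2m)$. If $n\le K/(12\Delta^2)$, the average of these divergences over $\sigma,x,i$ is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Thus $\mathbb E\,\mathrm{err}\ge3/8$, and $\mathbb P(\mathrm{err}>1/8)\ge2/7$. On that event the suboptimality exceeds $\epsilon$. Hence $n^\star\ge cK/\epsilon^2$.

### D.3 A sequence of locks

Fix integers $J\ge1$ and $Z\ge2$. Put $F=KJ$, and let $\xi\le1/(100F)$ be the reciprocal of an integer. Define
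$$\delta_1=\frac\xi Z,\qquad u_j=\left\lceil\frac{4\ln(2/\xi)}{\delta_j}\right\rceil,\qquad T_j=2u_j4^{u_j},\qquad\delta_{j+1}=\frac{\xi}{ZT_j}.$$
For a string $z$ of digits in $\{0,\dots,Z-1\}$, let $p(z)=\frac13+\sum_jz_j\delta_j$. Since $Z\delta_{j+1}\le\delta_j/4$, telescoping gives two facts:

- distinct strings of length $j$ have values at least $\delta_j$ apart;
- extending a string of length $j$ increases its value by at most $\xi/T_j\le\delta_j/4$.

**Coins.** Each of the $K$ pairs $(x,i)$ receives an independent uniform string $\omega_{x,i}$ of $J$ digits. Let $G=4T_J/\xi$ and $t_i=G^i$. Row $x=(l,s,a)$ leads to outcome $(i,+)$ with probability
$$1-p(\omega_{x,i})^{1/t_i}\le2/t_i,$$
and to port $a$ with the remaining probability.

A *flip* of coin $(x,i)$ repeats the following $t_i$ times. Send run to port $s$ and execute SAMPLE$_l$. Then send $(i,+)$ to broken, send port $a$ and the other outcomes to run, and send the other ports to dead. With action $a$, a flip leaves run unchanged with probability exactly $p(\omega_{x,i})$.

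**Tests.** A *block* at depth $j$ consists of $u_j$ flips, followed by the map that sends run to found and broken to run. A *threshold test* at $\theta\in[\frac14,\frac12]$ consists of $\lceil\theta^{-u_j}\rceil$ blocks. Suppose it starts in run and the coin has bias $p$.

- If $p\ge\theta+\delta_j/4$, it fails to reach found with probability at most $\exp(-(1+\delta_j/4)^{u_j})\le\xi$.
- If $p\le\theta-\delta_j/4$, it reaches found with probability at most $2(1-\delta_j/4)^{u_j}\le\xi$.

To *test a string* $z$ of length $j$, first apply the threshold test at $p(z)-\delta_j/2$, and send found to run and run to dead. Then apply the threshold test at $p(z)+\delta_j/2$, and send found to dead and run to pass. This takes at most $T_j$ flips.

**The program.** Execute LOTTERY once, and call an episode *live* if it leaves idle. Then go through the $F$ *stages* $(x,i,j)$ in lexicographic order. Stage $(x,i,j)$ lists all strings $z$ of length $j$. For each one it executes CHOOSE and then tests $z$ with coin $(x,i)$. At the end of the stage, wait goes to dead and pass goes to wait. The program ends with PAY.

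To survive a stage, an episode must therefore enter exactly one test and pass it. The policy that always uses the correct prefix and the correct action shows that
$$v^\star\ge\rho(1-2F\xi)\ge0.9\rho.$$

**The horizon.** Let $y_j=1/\delta_j$. Then $u_j\le y_j^2$, so $y_{j+1}\le2^{2^{y_j}}$. Also $Z^j\le y_j$, $G\le2y_{J+1}$, and $F,|U|\le y_1$. The schedule thus has length $H'\le y_{J+1}^{O(y_1)}$, and
$$\log^*H'\le2J+\log^*(Z/\xi)+O(1).\tag{8}$$

**An idealized environment.** For the analysis, change the transitions during stage $(x,i,j)$ in three ways:

1. Outcome $(i,+)$ uses only the first $j$ digits of $\omega_{x,i}$.
2. Outcomes $(i',+)$ with $i'>i$ never occur.
3. A wrong action $a'\le A'$ always leads to port $a'$, and is therefore fatal.

In the first two changes, port $a$ absorbs the difference in probability.

The map $p\mapsto p^{1/t_i}$ is $(3/t_i)$-Lipschitz on $[\frac13,1]$. An episode draws at most $T_jt_i$ samples in the stage. So the first two changes cost total variation at most
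$$T_jt_i\left(\frac{3\xi}{t_iT_j}+\frac4{t_iG}\right)\le4\xi.$$
The third change applies at most once per episode and costs at most $4/G\le\xi$. Hence the true and idealized environments can be coupled with error at most $5F\xi$ per live episode.

Associate with stage $(x,i,j)$ the $j$-th digit of $\omega_{x,i}$. In the idealized environment, the transitions in a stage depend only on its own digit and on those of earlier stages. A stage can be reached only by passing all earlier ones. This gives the following property.

> **(P)** The digit of a stage is uniform given any observations that include no entry into that stage. A test entered on the basis of such observations is passed with probability at most $1/Z+\xi$.

### D.4 Proof of Theorem 4.2

Take $Z=2$, $J=\lfloor\log^*H/7\rfloor$, $\xi=1/(500F^2)$ and $\rho=2\epsilon$. By (8),
$$\log^*H'\le3J+\log^*(LSA)+O(1)<\log^*H$$
when $C_0$ is large, so the program fits. We may also assume $F\ge100$.

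Suppose the learner uses $n\le F/(120\epsilon)$ episodes. By Markov's inequality, more than $F/6$ of them are live with probability at most $0.1$. Append one live episode run with $\widehat\pi$. Coupling at most $F$ live episodes to the idealized environment fails with probability at most $0.01$.

In the idealized environment, consider the first entry into each stage. By (P), it is fatal with conditional probability at least $1/3$. Suppose at most $F/6$ training episodes are live and the appended episode is rewarded. Then all $F$ first entries have occurred, and at most $F/6$ of them were fatal. This has probability at most
$$\mathbb P\big(\mathrm{Bin}(F,1/3)\le F/6\big)\le e^{-F/18}\le0.01.$$

Therefore $\mathbb Ev^{\widehat\pi}\le0.12\rho$. An $\epsilon$-optimal policy has value at least $0.4\rho$, so the average success probability is at most $0.3$. Hence $n^\star\ge cK\log^*H/\epsilon$. Together with Section D.2, this proves the theorem. ∎

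### D.5 Proof of the lower bound in Theorem 5.1

Take $J=\lfloor(\log^*H-\log^*B)/4\rfloor$, $Z=1/\xi=100F^2B$ and $\rho=1$. Since $B\ge K$, (8) gives
$$\log^*H'\le3J+\log^*B+O(1)<\log^*H.$$

Suppose the learner uses at most $F-1$ deployments. Append a last deployment consisting of one episode of $\widehat\pi$. There are at most $FB$ episodes in total, so the coupling to the idealized environment fails with probability at most $0.05$.

The *frontier* of a deployment is the first stage that no earlier deployment has entered. An episode cannot use the data of other episodes in its batch. So by (P), each episode passes its frontier with probability at most $2\xi$. With probability at least $0.98$, no episode does.

On that event, the frontier advances by at most one stage per deployment. The appended episode then has a frontier among the $F$ stages, fails to pass it, and earns nothing. Thus $\mathbb Ev^{\widehat\pi}\le0.07$, whereas $v^\star\ge0.9$. The learner does not succeed, and
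$$r^\star(B)\ge F\ge c\,LS^2A\,(\log^*H-\log^*B).\qquad∎$$

## E Assisting lemmas

**Lemma E.1 (Chernoff).** *Let $Y$ be a sum of independent $[0,1]$-valued variables. Then $\mathbb P(Y<\mathbb EY/2)\le e^{-\mathbb EY/8}$.*

**Lemma E.2 (Agrawal, 2020, Theorem I.3).** *Let $\widehat P_N$ be the empirical law of $N$ independent samples from a law $P$ on $S$ points. Then $\mathbb E\exp(N\,\mathrm{KL}(\widehat P_N\Vert P)/2)\le2^{S-1}$.*

**Lemma E.3 (Burkholder, 1984).** *Let $(d_i)$ be martingale differences and let $(v_i)$ be predictable with $|v_i|\le1$. For $1<p\le2$ and $q=p/(p-1)$, we have $\|\sum_iv_id_i\|_p\le(q-1)\|\sum_id_i\|_p$.*

**Lemma E.4 (Generators of the transformation monoid).** *For every finite set $U$ there are three maps $U\to U$ such that every map $U\to U$ is a composition of at most $|U|^{|U|}$ of them.*

A cycle and a transposition generate all permutations, and adding one map that merges two points generates all maps. A shortest composition has distinct partial products, which gives the bound on its length.
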